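\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\eps{\varepsilon}
\def\indc#1{\mathbf{1}\{#1\}}
\newcommand{\regret}{\textnormal{Regret}(T,\pi)}

\title{A Short Proof of the Regret Bound for\\ Doubly-Adaptive Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-adaptive Thompson sampling (DATS) is a multi-armed bandit algorithm that estimates mean
rewards by adaptively weighted doubly robust scores. Dimakopoulou, Ren and Zhou bounded its
expected regret by $O(K^2\sqrt{T\log T})$ for $K$ arms and horizon $T$. We give a one-page proof of
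this bound for all $K$. The Azuma--Hoeffding inequality is applied once, and the rest of the
argument is deterministic. As in the original analysis, the sampling standard deviations are
inflated by a factor $\kappa$. This factor appears in the original proofs but is missing from the
pseudocode of the arXiv version, and we show by example that the bound is false without it.
A second application of the same inequality, which the main proof does not need, improves
$K^2$ to $K^{3/2}$.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a decision maker repeatedly chooses among $K$ arms with
unknown mean rewards and sees only the reward of the chosen arm. The standard algorithms, upper
confidence bounds \citep{auer2002} and Thompson sampling \citep{thompson1933,agrawal2017}, estimate
the means by sample averages, which are biased when the data are collected adaptively.
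\citet{drz2021} proposed to use the adaptively weighted doubly robust estimator of
\citet{luedtke2016} and \citet{hadad2019} instead. Their main theorem bounds the expected regret of
the resulting algorithm, doubly-adaptive Thompson sampling (DATS), by
$O(K^2\sqrt{T\log T})$.\footnote{This is their Theorem~2, and their Theorem~1 is the case $K=2$.
Our references to their pseudocode, numbering and constants are to the arXiv version.}

Their proof, the only one we know of, proceeds arm by arm. It assigns each suboptimal arm a
deadline that depends on its gap. It then bounds two probabilities by separate calculations: that
the optimal arm is eliminated before the deadline, and that the suboptimal arm outlasts it. Both
calculations use an inequality of \citet{bercu2015}, which requires bounds on the realized and the
predictable quadratic variation of a martingale. The outcome is a gap-dependent bound, which is
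finally converted to a worst-case bound by separating small gaps from large ones.

For elimination algorithms with a \emph{deterministic} threshold \citep{evendar2006}, a shorter
route is well known. On one good event, the optimal arm survives and every survivor is nearly
optimal, so the regret can be summed round by round. The closest instance to our argument is the
analysis of Policy Elimination by \citet[Section~3]{dudik2011}, which also uses importance-weighted
estimates and a floor on the propensities; see \citet[Chapter~1]{slivkins2019} for a textbook
account of good-event arguments. That analysis does not apply directly to DATS, whose threshold is
random and depends on all past propensities and on the estimates themselves. Our goal is to remove
this obstacle.

\subsection{Our Contributions}

First, we prove the regret bound (Theorem~\ref{thm:main}) by trapping the random threshold between
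two multiples of one deterministic radius. The lower bound is the Cauchy--Schwarz inequality and
holds whatever the propensities are. The upper bound is needed only after the radius has dropped
below the bound on the rewards, and from then on it can be read off term by term. The proof needs
no deadlines, no conditional variances, no separate failure modes and no splitting of the arms by
gap. Its outline is that of \citet{dudik2011}. The martingale, and the idea of bounding the
estimated variance from below through its ``$+1$'' term, are due to \citet{drz2021}.

Second, we clarify which algorithm the theorem concerns. The proofs of \citet{drz2021} inflate
the sampling standard deviations by a factor $\kappa$ that their pseudocode omits. Our theorem covers
the value in their $K$-arm proof, and Proposition~\ref{prop:kappa} shows that the bound fails if the
factor is dropped. Finally, a short addition to the proof lowers the dependence on the number of
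arms to $K^{3/2}$ (Theorem~\ref{thm:sharper}). Neither of these two results is used to prove
Theorem~\ref{thm:main}.

\section{Problem Formulation}

Let $\cA$ be a set of $K\ge2$ arms and let $T\ge2$ be the horizon. The reward vectors
$(r_t(a))_{a\in\cA}$, $t\ge0$, are iid, with $\bE[r_t(a)]=\mu_a$. As in \citet{drz2021}, we assume
$|r_t(a)|\le M$ for some $M>0$. Fix an optimal arm $a^*$ and write
$\Delta_a=\mu_{a^*}-\mu_a\in[0,2M]$.

The values $r_0(a)$ are revealed by one initial pull of each arm. In round $t\ge1$ the decision
maker pulls an arm $a_t$ and observes $r_t=r_t(a_t)$. The history $\cH_t$ consists of the initial
rewards and $(a_s,r_s)_{1\le s\le t}$. Given $\cH_{t-1}$, the arm $a_t$ is drawn independently of the
current reward vector, with propensities $\pi_{t,a}=\bP(a_t=a\mid\cH_{t-1})$. The regret is
$\regret=\sum_{t=1}^T\Delta_{a_t}$. Charging for the initial pulls would add at most $2MK$, which
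affects only the universal constants in our theorems.

\section{Doubly-Adaptive Thompson Sampling}

\subsection{Algorithm}

DATS keeps a decreasing sequence of sets $\cA_t$ of active arms. Let $\bar r_{t,a}\in[-M,M]$ be the
average of the rewards seen from arm $a$ up to round $t$, the initial one included. For
$a\in\cA_t$ and $1\le s\le t$, the score, the estimated mean and the estimated variance are
\begin{gather}
\hat\Gamma_{s,a}=\bar r_{s-1,a}+\frac{\indc{a_s=a}}{\pi_{s,a}}\,(r_s-\bar r_{s-1,a}),
\label{eq:score}\\
\hat\mu_{t,a}=\frac{\sum_{s=1}^t\sqrt{\pi_{s,a}}\,\hat\Gamma_{s,a}}{\sum_{s=1}^t\sqrt{\pi_{s,a}}},
\qquad
\hat\sigma_{t,a}^2=\frac{\sum_{s=1}^t\pi_{s,a}\big[(\hat\Gamma_{s,a}-\hat\mu_{t,a})^2+1\big]}
{\big(\sum_{s=1}^t\sqrt{\pi_{s,a}}\big)^2}.
\label{eq:est}
\end{gather}
Each active arm has the sampling distribution $\cN(\hat\mu_{t,a},\kappa^2\hat\sigma_{t,a}^2)$.
Arm $a$ is eliminated if, for some other active arm $b$, a sample for $a$ beats an independent sample
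for $b$ with probability less than $1/T$. With $\Phi$ the standard normal distribution function,
this condition reads
\begin{equation}\label{eq:elim}
\hat\mu_{t,b}-\hat\mu_{t,a}>\theta_t(a,b):=\kappa z\sqrt{\hat\sigma_{t,a}^2+\hat\sigma_{t,b}^2},
\qquad\text{where } z:=\Phi^{-1}(1-1/T)\ge0 .
\end{equation}
An arm with the largest estimate is never eliminated, so $\cA_t$ is never empty.

\begin{algorithm}[ht]
\caption{DATS \citep{drz2021}, with the factor $\kappa$ displayed}
\label{alg:dats}
\begin{algorithmic}
\STATE \textbf{Input:} exploration level $\gamma\in(0,1)$, inflation factor $\kappa>0$.
\STATE Pull each arm once. Set $\cA_1=\cA$ and $\pi_{1,a}=1/K$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $a_t\sim\pi_t$, observe $r_t$, and compute \eqref{eq:score}--\eqref{eq:est} for $a\in\cA_t$.
\STATE Form $\cA_{t+1}$ by removing from $\cA_t$ each $a$ that satisfies \eqref{eq:elim} for some $b\in\cA_t$.
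\STATE For $a\in\cA_{t+1}$, let $q_a$ be the probability that $a$ has the largest of independent
samples from $\cN(\hat\mu_{t,b},\kappa^2\hat\sigma_{t,b}^2)$, $b\in\cA_{t+1}$.
\STATE Set $\pi_{t+1,a}=(1-\gamma)q_a+\gamma/|\cA_{t+1}|$ for $a\in\cA_{t+1}$, and $\pi_{t+1,a}=0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Inflation Factor}

The proof of the $K$-arm bound in \citet[Section~A.2]{drz2021} analyzes the rule \eqref{eq:elim}
with $\kappa$ equal to
\begin{equation}\label{eq:kappa0}
\kappa_0=\sqrt{48M^2K\big(2+2\sqrt{K/\gamma}+K/\gamma\big)/\gamma}
\;\in\;\big[\,6MK/\gamma,\ 16MK/\gamma\,\big].
\end{equation}
We allow every $\kappa\ge3MK/\gamma$.\footnote{Their separate two-arm proof takes
$\kappa^2=(48M^2(2+2/\sqrt\gamma+1)+12M^2)/\gamma$. In view of the display preceding that choice, we
read the summand $1$ as a misprint for $1/\gamma$. The value so corrected also satisfies our
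condition.} Their pseudocode, read literally, has $\kappa=1$. The next result, proved in
Supplementary Section~\ref{sec:proof_kappa}, shows that the regret bound cannot hold under that
reading.

\begin{proposition}\label{prop:kappa}
Fix $M$, $\gamma$ and $\kappa$. There is a two-arm instance with rewards in $[-M,M]$ on which
Algorithm~\ref{alg:dats} satisfies, as $T\to\infty$,
\[
\bE[\regret]\ge T^{1-\beta-o(1)},\qquad \beta=\frac{4\kappa^2}{M^2}\log\frac{2}{2-\gamma}.
\]
\end{proposition}

For $\kappa=M=1$ and the default $\gamma=0.01$, the expected regret therefore exceeds $T^{0.97}$ for
large $T$. For $\kappa=1$ and $M=3$, we have $\beta<1/3$ whatever $\gamma$ is.

\section{Finite-Time Regret Guarantees}\label{sec:theory}

This section states the main theorem and contains its entire proof.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, if $\kappa\ge3MK/\gamma$, Algorithm~\ref{alg:dats}
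satisfies
\[
\bE[\regret]\le C(M+1)\,\frac{\kappa K}{\gamma}\sqrt{T\log T}.
\]
In particular, for $\kappa=\kappa_0$ the expected regret is $O(K^2\sqrt{T\log T})$, with a constant
that depends only on $M$ and $\gamma$.
\end{theorem}

We use the Azuma--Hoeffding inequality in its usual form.

\begin{lemma}[{\citealp[Lemma~A.7]{cbl2006}}]\label{lem:azuma}
Let $D_1,\dots,D_t$ be martingale differences with respect to $(\cH_s)$. Suppose that each $D_s$ lies
in an interval of length at most $c$ that is determined by $\cH_{s-1}$. Then, for $x>0$,
\[
\bP\Big(\Big|\sum_{s=1}^tD_s\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{tc^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Gaussian tail bounds $e^{-(z+1)^2/2}/\sqrt{2\pi}\le1-\Phi(z)\le e^{-z^2/2}$ give
$\frac32\log T\le z^2\le2\log T$ once $T$ is at least a universal constant $T_0\ge7$. We may assume
$T\ge T_0$, since otherwise the regret is at most $2MT_0\le\kappa T_0$. Put
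\[
\eps=\gamma/K,\qquad \rho_t=\kappa z/\sqrt{2t},\qquad L=(3M+1)/\eps .
\]
Every active arm has propensity at least $\eps$. Define the good event
\[
E=\big\{\,|\hat\mu_{t,a}-\mu_a|\le\rho_t\ \text{ for all } 1\le t\le T \text{ and } a\in\cA_t\,\big\}.
\]

\emph{Step 1: $\bP(E^c)\le K/T^2$.}
Let $a\in\cA_s$. Given $\cH_{s-1}$, the score $\hat\Gamma_{s,a}$ has mean $\mu_a$. It lies in the
interval obtained by stretching $[-M,M]$ about the point $\bar r_{s-1,a}$ by the factor
$1/\pi_{s,a}$. This interval has length $2M/\pi_{s,a}$ and contains $[-M,M]$, hence $\mu_a$. In
particular,
\begin{equation}\label{eq:range}
|\hat\Gamma_{s,a}-\mu_a|\le2M/\pi_{s,a}.
\end{equation}
Fix $a$, and set $D_s=\sqrt{\pi_{s,a}}\,(\hat\Gamma_{s,a}-\mu_a)$ if $a\in\cA_s$ and $D_s=0$
otherwise. Lemma~\ref{lem:azuma} then applies with $c=2M/\sqrt\eps$. If $a\in\cA_t$ and
$|\hat\mu_{t,a}-\mu_a|>\rho_t$, then $|\sum_{s\le t}D_s|>t\sqrt\eps\,\rho_t$ by \eqref{eq:est}.
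This has probability at most
\[
2\exp\Big(-\frac{\eps^2\kappa^2z^2}{4M^2}\Big)\le2e^{-9z^2/4}\le2T^{-27/8}\le T^{-3}.
\]
A union bound over $a$ and $t$ finishes the step.

\emph{Step 2: on $E$, the arm $a^*$ is never eliminated.}
For $a\in\cA_t$, the Cauchy--Schwarz inequality gives
\[
\hat\sigma_{t,a}^2\ge\frac{\sum_{s\le t}\pi_{s,a}}{\big(\sum_{s\le t}\sqrt{\pi_{s,a}}\big)^2}\ge\frac1t ,
\]
so every threshold $\theta_t(a,b)$ is at least $2\rho_t$. If $a^*,b\in\cA_t$, then on $E$ we have
$\hat\mu_{t,b}-\hat\mu_{t,a^*}\le2\rho_t$. Hence $a^*\in\cA_{t+1}$.

\emph{Step 3: on $E$, every $a\in\cA_{t+1}$ has $\Delta_a\le2(L+1)\rho_t$.}
Since $\Delta_a\le2M$, we may assume $\rho_t\le M$. For $b\in\cA_t$ and $s\le t$, \eqref{eq:range}
then gives $|\hat\Gamma_{s,b}-\hat\mu_{t,b}|\le3M/\pi_{s,b}$. Therefore
\begin{equation}\label{eq:upper}
\hat\sigma_{t,b}^2\le\frac{t\,(9M^2/\eps+1)}{\eps t^2}\le\frac{L^2}{t},
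\end{equation}
so every threshold in round $t$ is at most $2L\rho_t$. As $a$ survived its comparison with
$a^*\in\cA_t$,
\[
\Delta_a\le\hat\mu_{t,a^*}-\hat\mu_{t,a}+2\rho_t\le2(L+1)\rho_t .
\]

Finally, apply Step~3 to $a_{t+1}$ and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. On $E$,
\begin{equation}\label{eq:final}
\regret\le2M+2(L+1)\sum_{t=1}^{T-1}\rho_t\le2M+4(L+1)\,\kappa\sqrt{T\log T}.
\end{equation}
The event $E^c$ adds at most $2MT\cdot K/T^2$ to the expectation. This term and $2M$ are each at most
$\kappa$, and $L+1\le3(M+1)K/\gamma$. The first claim follows, and \eqref{eq:kappa0} gives the second.
\end{proof}

Step~1 and \eqref{eq:final} also give a high-probability bound. Its case $K=2$ recovers Corollary~1
of \citet{drz2021}.

\begin{corollary}
If $\kappa\ge3MK/\gamma$, then with probability at least $1-K/T^2$,
\[
\regret\le C(M+1)\,\frac{\kappa K}{\gamma}\sqrt{T\log T}.
\]
\end{corollary}

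Theorem~\ref{thm:main} applies to the uninflated pseudocode after a change of units. If all rewards
are multiplied by $\gamma/(3MK)$, then $\kappa=1$ satisfies the hypothesis, and the regret in the
original units is at most $6CM(K/\gamma)^2\sqrt{T\log T}$ in expectation.

The bound \eqref{eq:upper} allows an arm of propensity $\eps$ to be pulled in every round. Excluding
such unlikely histories saves a factor $\sqrt{K/\gamma}$, as we show in Supplementary
Section~\ref{sec:proof_sharper}.

\begin{theorem}\label{thm:sharper}
There is a universal constant $C'$ such that, if $\kappa\ge3MK/\gamma$, Algorithm~\ref{alg:dats}
satisfies $\bE[\regret]\le C'(M+1)\,\kappa\sqrt{(K/\gamma)\,T\log T}$. For $\kappa=\kappa_0$ this is
$O(K^{3/2}\sqrt{T\log T})$.
\end{theorem}

\section{Conclusion}

The regret bound for DATS follows from one concentration estimate and the inequalities
$1/t\le\hat\sigma_{t,a}^2\le L^2/t$. The Thompson probabilities $q_a$ play no role in the proof, so
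Theorems~\ref{thm:main} and~\ref{thm:sharper} hold for any rule that samples from the active arms and
gives each of them propensity at least $\gamma/K$. The dependence on $K$ remains above the minimax
rate $\sqrt K$, and our results do not explain the good performance of DATS in the experiments of
\citet{drz2021}.

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2017)]{agrawal2017}
Agrawal, S. and Goyal, N. (2017).
Near-optimal regret bounds for Thompson sampling.
\emph{Journal of the ACM}, 64(5):1--24.

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002).
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256.

\bibitem[Bercu et~al.(2015)]{bercu2015}
Bercu, B., Delyon, B., and Rio, E. (2015).
\emph{Concentration Inequalities for Sums and Martingales}. Springer.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006}
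Cesa-Bianchi, N. and Lugosi, G. (2006).
\emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Dimakopoulou et~al.(2021)]{drz2021}
Dimakopoulou, M., Ren, Z., and Zhou, Z. (2021).
Online multi-armed bandits with adaptive inference.
arXiv:2102.13202. A revised version appears in
\emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Dud\'ik et~al.(2011)]{dudik2011}
Dud\'ik, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., and Zhang, T. (2011).
Efficient optimal learning for contextual bandits.
In \emph{Uncertainty in Artificial Intelligence}. arXiv:1106.2369.

\bibitem[Even-Dar et~al.(2006)]{evendar2006}
Even-Dar, E., Mannor, S., and Mansour, Y. (2006).
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning
problems. \emph{Journal of Machine Learning Research}, 7:1079--1105.

\bibitem[Hadad et~al.(2019)]{hadad2019}
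Hadad, V., Hirshberg, D.~A., Zhan, R., Wager, S., and Athey, S. (2019).
Confidence intervals for policy evaluation in adaptive experiments. arXiv:1911.02768.

\bibitem[Hamidi and Bayati(2020)]{hamidi2020}
Hamidi, N. and Bayati, M. (2020).
On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

\bibitem[Honda and Takemura(2013)]{honda2013}
Honda, J. and Takemura, A. (2013).
Optimality of Thompson sampling for Gaussian bandits depends on priors. arXiv:1311.1894.

\bibitem[Luedtke and van der Laan(2016)]{luedtke2016}
Luedtke, A.~R. and van der Laan, M.~J. (2016).
Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy.
\emph{Annals of Statistics}, 44(2):713--742.

\bibitem[Slivkins(2019)]{slivkins2019}
Slivkins, A. (2019).
Introduction to multi-armed bandits.
\emph{Foundations and Trends in Machine Learning}, 12(1--2):1--286.

\bibitem[Thompson(1933)]{thompson1933}
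Thompson, W.~R. (1933).
On the likelihood that one unknown probability exceeds another in view of the evidence of two
samples. \emph{Biometrika}, 25:285--294.

\end{thebibliography}

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{sec:proof_kappa}

The example rests on an unlucky start for the optimal arm, a familiar cause of failure for Thompson
sampling \citep[see, e.g.,][]{honda2013}. \citet{hamidi2020} show a related need for inflation in
linear bandits.

Let arm $2$ always pay $0$. Let arm $1$ pay $M$ with probability $3/4$ and $-M$ otherwise, so that
$\Delta_2=M/2$. Consider the trajectory on which $r_0(1)=-M$ and arm $2$ is pulled in every round
$t\ge1$. Running the updates along it with elimination switched off gives deterministic sequences
that do not depend on $T$. All scores of arm $1$ equal $-M$ and all scores of arm $2$ equal $0$.
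Thus $\hat\mu_{t,1}=-M$, $\hat\mu_{t,2}=0$, and
\begin{equation}\label{eq:cesaro}
t\,\hat\sigma_{t,a}^2=\frac{t^{-1}\sum_{s\le t}\pi_{s,a}}
{\big(t^{-1}\sum_{s\le t}\sqrt{\pi_{s,a}}\big)^2}\le\frac2\gamma .
\end{equation}
It follows that
\[
x_t:=\frac{M}{\kappa\sqrt{\hat\sigma_{t,1}^2+\hat\sigma_{t,2}^2}}\to\infty,
\qquad
\pi_{t+1,1}=(1-\gamma)\Phi(-x_t)+\frac\gamma2\to\frac\gamma2 .
\]
Both propensities thus converge to positive limits, so the ratio in \eqref{eq:cesaro} tends to $1$
for both arms. Hence $x_t^2\sim M^2t/(2\kappa^2)$.

Let $n$ be the first $t$ with $x_t>z$. As $T\to\infty$, we have $z^2\sim2\log T$, $n\to\infty$ and
$x_{n-1}\le z<x_n$. Therefore $n\sim(4\kappa^2/M^2)\log T$, and in particular $n\le T$ for large $T$.
Along the trajectory, the rule \eqref{eq:elim} first removes an arm at the end of round $n$, and that
arm is arm $1$. So Algorithm~\ref{alg:dats} follows the trajectory for $n$ rounds with probability
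\[
\frac14\prod_{t=1}^n\pi_{t,2}=\Big(1-\frac\gamma2\Big)^{(1+o(1))n}=T^{-\beta+o(1)}.
\]
When it does, it pulls arm $2$ in all $T$ rounds and has regret $MT/2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharper}}\label{sec:proof_sharper}

We keep the notation of Section~\ref{sec:theory} and again assume $T\ge T_0$. Fix an arm $b$. Set
$Y_s=\indc{a_s=b}/\pi_{s,b}-1$ if $b\in\cA_s$, and $Y_s=0$ otherwise. These are martingale differences
with values in $[-1,1/\eps-1]$. If $\rho_t\le M$, then $2t\eps^2\ge\eps^2\kappa^2z^2/M^2\ge9z^2$, so
Lemma~\ref{lem:azuma} gives
\[
\bP\Big(\sum_{s\le t}Y_s\ge t\Big)\le2e^{-2t\eps^2}\le2e^{-9z^2}\le T^{-3}.
\]
Hence there is an event $E'$ with $\bP(E')\ge1-K/T^2$ on which
\[
\sum_{s\le t}\frac{\indc{a_s=b}}{\pi_{s,b}}\le2t
\qquad\text{for all $t\le T$ with $\rho_t\le M$ and all $b\in\cA_t$.}
\]
Take such $t$ and $b$, and work on $E\cap E'$. The quantity $|\hat\Gamma_{s,b}-\hat\mu_{t,b}|$ is at
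most $3M/\pi_{s,b}$ if $a_s=b$. It is at most $3M$ otherwise, because then
$\hat\Gamma_{s,b}=\bar r_{s-1,b}$. Therefore
\[
\hat\sigma_{t,b}^2\le\frac1{\eps t^2}\sum_{s\le t}
\Big(9M^2\,\frac{\indc{a_s=b}}{\pi_{s,b}}+9M^2+1\Big)\le\frac{27M^2+1}{\eps t}.
\]
Thus $\hat\sigma_{t,b}^2\le L^2/t$ now holds with $L=(6M+1)/\sqrt\eps$. Step~3 and \eqref{eq:final}
follow on $E\cap E'$ with this value of $L$. The complement of $E\cap E'$ adds at most
$4MK/T\le\kappa$ to the expected regret. \qed

\end{document}
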